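# The Price of Per-Trajectory Tuning in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimator selection methods for off-policy evaluation compete with an oracle that uses one hyperparameter value for the whole dataset. We ask what is achievable when the oracle may choose a different value on every sample, such as a false horizon that is a stopping time or a bandwidth that depends on the context. We give matching upper and lower bounds. Beyond the oracle's bias, the optimal error is the two-thirds power of its confidence width, or the square root of its actual standard error, and a single formula interpolates between the two. In discounted reinforcement learning we obtain the exact exponents as functions of the discount and the overlap. Lepski's principle attains them using $O(\log n)$ thresholds on the accumulated importance weight, whereas selecting or blending fixed horizons can be polynomially worse.

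## 1 Introduction

Off-policy evaluation estimates the value of a target policy from data logged by another policy. Most estimators have a hyperparameter that controls how much they rely on importance weighting. In reinforcement learning (RL), a standard example is the *false horizon*: rewards are importance weighted up to this time, and a fitted model supplies the rest of the return. Su, Srinath, and Krishnamurthy (2020) showed that their procedure, SLOPE, selects such a hyperparameter nearly as well as an oracle.

That oracle cuts every trajectory at the same time. Yet a model is usually accurate in some states and inaccurate in others, and importance weights grow quickly on some trajectories and slowly on others. An oracle that knew where the model fails would importance weight only there, so its false horizon would be a *stopping time*. Likewise, with continuous actions it would use a narrow kernel only in contexts where the reward is rough. Can a data-driven procedure compete with this oracle?

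In this paper, we determine how well it can. Let SE be the oracle's standard error, and let $\mathrm{CNF}\gtrsim \mathrm{SE}$ be the confidence width computed from its importance weights. When the weights are unrestricted, the best possible guarantee is

$$
\text{error}\;\lesssim\;\text{oracle's bias bound}+\min\big\{(\mathrm{SE}\cdot\mathrm{CNF})^{1/3},\ \mathrm{SE}^{1/2}\big\}. \tag{1}
$$

So a constant-factor oracle inequality is impossible. On the other hand, (1) has no complexity term, although the oracle ranges over all measurable rules. The bound also separates competing with the oracle's confidence width, which gives $\mathrm{CNF}^{2/3}$, from competing with its actual standard error, which gives only $\mathrm{SE}^{1/2}$.

In RL with discount $\gamma$ and one-step importance weights at most $p>\gamma^{-2}$, the exponents depend on $\beta=\log(\gamma^2p)/\log(\gamma p)$. Table 1 displays them for an unbiased oracle.

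| Method | Exponent $a$ in the error $n^{-a}$ | $\gamma=0.98,\ p=4$ |
|---|---|---|
| Oracle stopping time with bounded variance | $1/2$ | 0.500 |
| Best estimator, if the oracle's weights have bounded second moment | $1/(2+\beta)$ | 0.335 |
| Best estimator, if only the oracle's variance is bounded | $(2-\beta)/4$ | 0.254 |
| Any convex combination of fixed horizons, in either case | at most $(1-\beta)/(2-\beta)$ | 0.015 |

*Table 1: Worst-case exponents. The last column uses the discount and overlap of a Graph experiment of Su et al. (2020).*

Technically, the upper bound never tries to learn the oracle's rule. We stop each trajectory when its accumulated importance weight crosses a threshold. A low-variance rule can rarely continue past this crossing, so one ordered family approximates all rules at once, and SLOPE can select within it. The lower bound hides the region where the model fails inside a larger region that is too expensive to importance weight.

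**Related work.** The closest results are the oracle inequality of Su et al. (2020) and its refinement by Tucker and Lee (2021). Both apply Lepski's principle (Lepski and Spokoiny, 1997; Mathé, 2006) to a totally ordered family. The method of Goldenshluger and Lepski (2011) handles partially ordered families, but it needs uniform deviation bounds, which are unavailable for the class of all stopping times. Other selection methods use cross-validation (Cief et al., 2025) or comparisons between candidate value functions (van der Laan et al., 2026). We know of no earlier upper or lower bound against an oracle that chooses an arbitrary stopping time.

Thresholding importance weights is an established idea (Ionides, 2008; Bottou et al., 2013; Mehrabi and Wager, 2024). For horizon one, our threshold estimator is the SWITCH-DR estimator of Wang et al. (2017). History-dependent cutting of traces appears in Munos et al. (2016), Yu et al. (2018), and Daley et al. (2023), and state-dependent switching between models appears in Gottesman et al. (2019). Hu and Wager (2023) show that fixed-length importance weighting is minimax optimal under mixing and overlap conditions, with no oracle in the benchmark.

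Our lower bound randomizes rewards over a rich context space, following Robins and Ritov (1997) and Wang et al. (2017). A related phenomenon is the cost of an unknown support when estimating a linear functional of a sparse vector (Cai and Low, 2004; Collier et al., 2017).

## 2 Setup

We observe i.i.d. samples $z_1,\dots,z_n$ and wish to estimate $\theta^\star\in\mathbb R$. Each value $t$ of a real hyperparameter gives a single-sample estimate $Z_t(z)$, with larger $t$ meaning more importance weighting. A *rule* $\tau$ assigns a value $\tau(z)$ to each sample and gives the estimate $Z_\tau:=Z_{\tau(z)}(z)$, which we assume is integrable. Each application specifies a class of rules that is closed under pointwise minimum $\wedge$ and maximum $\vee$.

Write $\mathrm{bias}(\tau):=\mathbb EZ_\tau-\theta^\star$. As in Su et al. (2020), the oracle is charged bounds that are monotone in the hyperparameter. For the pointwise order on rules, we take

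$$
\mathrm B(\tau):=\sup_{\sigma\ge\tau}|\mathrm{bias}(\sigma)|,\qquad \mathrm{VAR}(\tau):=1+\sup_{\sigma\le\tau}\operatorname{Var}(Z_\sigma).
$$

Thus $\mathrm B$ is the smallest valid and monotone bias function. Each application also provides a quantity $\mathrm W(\tau)\ge1$, the second moment of the importance weights used by $\tau$, which satisfies $\mathrm{VAR}(\tau)\lesssim \mathrm W(\tau)$. An oracle that knows $\tau$ can average $Z_\tau$ and obtain root mean squared error at most $\mathrm B(\tau)+\sqrt{\mathrm{VAR}(\tau)/n}$. Our procedure knows none of $\mathrm B$, $\mathrm{VAR}$, and $\mathrm W$.

Throughout, $n\ge3$, $\delta\in(0,1/4]$, and

$$
\varepsilon:=\frac{\log(\log(n)/\delta)}{n}\le 1 .
$$

The quantities in (1) are $\mathrm{SE}=\sqrt{\varepsilon\,\mathrm{VAR}(\tau)}$ and $\mathrm{CNF}=\sqrt{\varepsilon\,\mathrm W(\tau)}$.

## 3 General Development

We use one assumption for the upper bound and one for the lower bound. Both are verified in each application.

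**Threshold rules.** The first assumption asks for a family of rules that other rules rarely overshoot.

**Assumption 1 (Thresholds).** There are rules $(\sigma_\lambda)_{\lambda\ge1}$ and constants $R,A\ge1$ and $\beta\in(0,1]$ such that, for all $\lambda\ge1$ and all rules $\tau$:

1. (Size) $|Z_{\sigma_\lambda}|\le R\lambda$, $\operatorname{Var}(Z_{\sigma_\lambda})\le A\lambda^\beta$, and $|\mathrm{bias}(\sigma_\lambda)|\le A\lambda^{\beta-1}$.
2. (Rare overshoot) $\mathbb P(Z_\tau\ne Z_{\tau\wedge\sigma_\lambda})\le A\min\{\mathrm W(\tau),\lambda^\beta\}/\lambda^2$.

**The procedure.** We run SLOPE on dyadic thresholds, with empirical Bernstein widths. Let $M=\lceil\log_2n\rceil$ and $L=\log(6(M+1)/\delta)$. For $j=0,\dots,M$, let $\hat\theta_j$ and $\hat s_j^2$ be the sample mean and unbiased sample variance of $Z_{\sigma_{2^j}}$, and set

$$
c_j:=\hat s_j\sqrt{\frac{2L}{n}}+\frac{14R\,2^jL}{3(n-1)},\qquad \bar c_j:=\max_{0\le i\le M} c_i\min\{1,2^{j-i}\}.
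$$

With $I_j:=[\hat\theta_j-2\bar c_j,\ \hat\theta_j+2\bar c_j]$, the output is

$$
\hat\theta:=\hat\theta_{\hat\jmath},\qquad \hat\jmath:=\min\Big\{j:\ \bigcap_{i\ge j}I_i\neq\emptyset\Big\}.
$$

The procedure uses $R$, but not $A$ or $\beta$.

**Theoretical analysis.** Define the rate

$$
\psi_\varepsilon(v,w):=\min\Big\{(vw)^{\frac{\beta}{4+2\beta}}\,\varepsilon^{\frac1{2+\beta}},\quad v^{\frac\beta4}\,\varepsilon^{\frac{2-\beta}4},\quad \varepsilon^{\frac{1-\beta}{2-\beta}}\Big\}.
$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$,*

$$
|\hat\theta-\theta^\star|\le\inf_\tau\Big\{11\,\mathrm B(\tau)+C\,\psi_\varepsilon\big(\mathrm{VAR}(\tau),\mathrm W(\tau)\big)\Big\},
$$

*where the infimum is over all rules and $C$ depends only on $A$ and $R$.*

For $\beta=1$ this gives (1).

**Optimality.** The lower bound uses instances in which a rarely observed reward has a large effect on $\theta^\star$. Rewards are centered in the following statement.

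**Assumption 2 (Probes).** There are $\gamma\in(0,1]$, $p>\gamma^{-2}$, $A\ge1$, and $\theta_0\in\mathbb R$, with $\beta=\log(\gamma^2p)/\log(\gamma p)$, such that the following holds. Take any integer $1\le k\le1+\log_pn$, any mean-zero law $\mu$ on $[-\frac12,\frac12]$, and any measurable family $(\nu_\omega)_{\omega\in[0,1)}$ of laws on $[-\frac12,\frac12]$. Then there is an instance with these properties.

1. A sample consists of a uniform context $\omega\in[0,1)$, an independent design variable, and finitely many conditionally independent rewards. The design has the same law in all these instances. On an event $G_k$ of probability $p^{-k}$, determined by the design, one designated reward has law $\nu_\omega$. All other rewards have law $\mu$.
2. $\theta^\star=\theta_0+\gamma^{k-1}\int_0^1\operatorname{mean}(\nu_\omega)\,d\omega$.
3. If $\nu_\omega$ has mean zero outside a set $S$ of measure $s$, then some rule $\tau$ has $\mathrm B(\tau)=0$ and $\mathrm W(\tau)\le2+As(\gamma^2p)^k$. If also $\mu$ is the point mass at $0$ and $\nu_\omega$ is the point mass at $\Delta$ for all $\omega\in S$, then this rule has $\mathrm{VAR}(\tau)\le2+As\Delta^2(\gamma^2p)^k$.

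**Theorem 2.** *Under Assumption 2, there are $c>0$ and $n_0$, depending only on $(\gamma,p,A)$, such that the following hold for every estimator $\tilde\theta$.*

*(a) Let $\varepsilon_0=\log(1/\delta)/n$. For all $3\le v\le w$, there are an instance and a rule $\tau$ with $\mathrm B(\tau)=0$, $\mathrm{VAR}(\tau)\le v$, and $\mathrm W(\tau)\le w$, such that*

$$
\mathbb P\big(|\tilde\theta-\theta^\star|\ge c\,\psi_{\varepsilon_0}(v,w)\big)>\delta .
$$

*(b) If $n\ge n_0$ and $\delta\ge e^{-\sqrt n}$, there are an instance and a rule $\tau$ with $\mathrm B(\tau)=0$, such that*

$$
\mathbb P\Big(|\tilde\theta-\theta^\star|\ge c\,\big(\mathrm W(\tau)^\beta\varepsilon\big)^{\frac1{2+\beta}}\Big)>\delta .
$$

Part (a) matches Theorem 1 at every pair $(v,w)$, apart from the $\log\log n$ in $\varepsilon$, even if the estimator is told $v$ and $w$. Since $\psi_\varepsilon(\mathrm{VAR},\mathrm W)\lesssim(\mathrm W^\beta\varepsilon)^{1/(2+\beta)}$, part (b) shows that this $\log\log n$ cannot be removed from Theorem 1. Both parts have $\mathrm B(\tau)=0$, so allowing a larger multiple of the bias would not help.

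## 4 Application 1: continuous contextual bandits

We use the setting of Kallus and Zhou (2018), simplified as in Su et al. (2020). A context $x$ and a reward function $r:[0,1]\to[0,1]$ are drawn, an independent action $a$ is logged uniformly from $[0,1]$, and we observe $(x,a,r(a))$. The target policy is deterministic with $\pi_{\mathrm T}(x)\in[\frac14,\frac34]$, and $\theta^\star=\mathbb E\,r(\pi_{\mathrm T}(x))$.

We index the boxcar kernel of bandwidth $h\le1/4$ by its importance weight $t=1/(2h)\ge2$. Given a fixed baseline $\hat r(x)\in[0,1]$, let

$$
Z_t:=\hat r(x)+t\,\mathbf 1\{|a-\pi_{\mathrm T}(x)|\le \tfrac1{2t}\}\,\big(r(a)-\hat r(x)\big).
$$

The usual kernel estimator has $\hat r\equiv0$. A rule is any measurable function $\tau(x)\ge2$, that is, any context-dependent bandwidth. We set $\mathrm W(\tau):=\mathbb E\,\tau(x)$, and the threshold rules are the constants $\sigma_\lambda\equiv2\lambda$.

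**Theorem 3.** *In this setting $\mathrm{VAR}(\tau)\le4\mathrm W(\tau)$, and Assumption 1 holds with $\beta=1$, $R=3$, and $A=6$. Assumption 2 holds with $\gamma=1$ and $p=2$, on instances with $\pi_{\mathrm T}\equiv\hat r\equiv\frac12$. Hence Theorems 1 and 2 apply with $\beta=1$ and universal constants.*

So SLOPE over *global* bandwidths is already optimal against the best *local* bandwidth. Trying to learn a local bandwidth cannot improve the worst-case guarantee.

## 5 Application 2: reinforcement learning

A sample is now a trajectory $(x_1,a_1,r_1,\dots,x_H,a_H,r_H)$ of a Markov decision process, generated by a known logging policy $\pi_{\mathrm L}$ that covers the target policy $\pi_{\mathrm T}$. Rewards lie in $[0,1]$, the discount is $\gamma\in(0,1)$, and $V_{\max}:=(1-\gamma)^{-1}$. The goal is $\theta^\star=\mathbb E_{\mathrm T}\sum_h\gamma^{h-1}r_h$, where $\mathbb E_{\mathrm T}$ is expectation under $\pi_{\mathrm T}$.

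We are given a model $\hat Q_h(x,a)\in[0,V_{\max}]$, fixed independently of the data. Put $\hat V_h(x)=\mathbb E_{a\sim\pi_{\mathrm T}(x)}\hat Q_h(x,a)$ and $\hat V_{H+1}=0$, and define

$$
\rho_h:=\prod_{t\le h}\frac{\pi_{\mathrm T}(a_t\mid x_t)}{\pi_{\mathrm L}(a_t\mid x_t)},\qquad u_h:=\gamma^{h-1}\rho_h,\qquad e_h:=r_h+\gamma\hat V_{h+1}(x_{h+1})-\hat Q_h(x_h,a_h).
$$

The doubly robust estimate with false horizon $\eta\in\{0,\dots,H\}$ (Jiang and Li, 2016; Thomas and Brunskill, 2016) is

$$
Z_\eta:=\hat V_1(x_1)+\sum_{h\le\eta}u_he_h .
$$

Let $\mathcal F_h$ be generated by the trajectory up to and including $(x_h,a_h)$, and let $\mathcal F_{H+1}$ be generated by the whole trajectory. A rule is a random false horizon $\tau$ with $\{\tau\ge h\}\in\mathcal F_h$ for all $h$. We set $\mathrm W(\tau):=1+\mathbb E\sum_{h\le\tau}u_h^2$.

### 5.1 Theory

Here the threshold rules are not constants. They give every trajectory the same budget of discounted importance weight:

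$$
U_\eta:=\sum_{h\le\eta}u_h,\qquad\sigma_\lambda:=\max\{\eta\le H:\ U_\eta\le\lambda\}.
$$

We run the procedure with $R=2V_{\max}$, so it needs no bound on the importance weights.

**Theorem 4.** *In this setting $\mathrm{VAR}(\tau)\le11V_{\max}^2\mathrm W(\tau)$, and the following hold.*

*(a) Assumption 1 holds with $\beta=1$ and $A$ depending only on $\gamma$. Moreover, for a universal constant $C$, with probability at least $1-\delta$,*

$$
|\hat\theta-\theta^\star|\le\inf_\tau\Big\{11\,\mathrm B(\tau)+CV_{\max}\big(\mathrm W(\tau)\,\varepsilon\big)^{1/3}\Big\}. \tag{2}
$$

*(b) If $\pi_{\mathrm T}/\pi_{\mathrm L}\le p$ for some $p>\gamma^{-2}$, then Assumption 1 holds with $\beta=\log(\gamma^2p)/\log(\gamma p)$ and $A$ depending only on $(\gamma,p)$.*

*(c) If $H\ge1+\log_pn$, the class of instances in (b) satisfies Assumption 2 with the same $\beta$. The hard instances share the same policies, model, and transitions.*

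No constant depends on $H$. The exponent $1/3$ in (2) is optimal, since $\beta\to1$ as $p\to\infty$. If instead $\gamma^2p<1$, then $\mathrm W(H)$ is bounded and the full-horizon estimator already has the parametric rate.

The guarantee extends to oracles that cut importance weights gradually. A *trace* is a nonincreasing $[0,1]$-valued process $(m_h)$ adapted to $(\mathcal F_h)$, and its estimate is $Z_m=\hat V_1(x_1)+\sum_hm_hu_he_h$. Examples include the Retrace and tree-backup returns (see Munos et al., 2016). Let $\mathrm B(m)$ be the supremum of the absolute bias over traces $m'\ge m$, and let $\mathrm W(m)=1+\mathbb E\sum_hm_h^2u_h^2$.

**Corollary 5.** *Inequality (2) holds with the infimum taken over all traces, after doubling both constants.*

### 5.2 Comparison with fixed horizons

SLOPE as run by Su et al. (2020) selects one fixed horizon, and MAGIC (Thomas and Brunskill, 2016) takes a convex combination of fixed horizons. Neither can satisfy our bound.

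**Proposition 6.** *Let $\gamma^2p>1$, $n\ge V_{\max}$, $H\ge1+\log_pn$, and $\alpha=\frac{1-\beta}{2-\beta}=\frac{\log(1/\gamma)}{\log p}$. There are two instances with $\pi_{\mathrm T}/\pi_{\mathrm L}\le p$ such that:*

1. *On the first, some rule has $\mathrm B(\tau)=0$ and $\mathrm W(\tau)\le2V_{\max}$, and $|\hat\theta-\theta^\star|=O_\gamma(\sqrt\varepsilon)$ with probability at least $1-\delta$. With probability at least $1/8$, all convex combinations of fixed-horizon estimates, self-normalized or not, have error at least $n^{-\alpha}/4$.*
2. *On the second, every fixed horizon is unbiased.*
3. *Every estimator has error at least $n^{-\alpha}/8$, with probability at least $1/4$, on one of the two.*

The last two items clarify how our guarantee relates to that of Su et al. (2020). Their bias function need only be monotone along fixed horizons, so it credits model errors that cancel across different trajectories, while $\mathrm B$ does not. Their bound is therefore of order $\sqrt{\log(H/\delta)/n}$ on the second instance, and ours is the stronger one on the first. No estimator can have both guarantees.

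## 6 Discussion

Competing with an oracle that tunes each sample separately has a polynomial cost, and we have determined this cost. In both applications, the optimal procedure selects a single scalar. In RL, that scalar is a budget on accumulated importance weight.

Our results are theoretical, and we have not evaluated the procedure experimentally. The lower bounds use a rich state space, so smaller costs may be possible in small tabular problems or against restricted classes of rules. Finally, Theorem 2(b) shows that the $\log\log n$ factor is needed in the first term of $\psi_\varepsilon$. We do not know whether it is needed in the second term alone.

## Appendix A Proofs

### A.1 Proofs for Section 3

We use the representation

$$
\psi_\varepsilon(v,w)=\sqrt{\varepsilon\lambda_\star^\beta},\qquad \lambda_\star:=\min\Big\{(vw/\varepsilon)^{\frac1{2+\beta}},\ (v/\varepsilon)^{\frac12},\ \varepsilon^{-\frac1{2-\beta}}\Big\}. \tag{3}
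$$

For $v,w\ge1$ we have $1\le\lambda_\star\le1/\varepsilon\le n$. The first lemma is the usual Lepski argument (Mathé, 2006; Su et al., 2020), adapted to our widths.

**Lemma 7.** *Suppose $|Z_{\sigma_\lambda}|\le R\lambda$ and $\operatorname{Var}(Z_{\sigma_\lambda})\le A\lambda^\beta$ for all $\lambda\ge1$. There is a universal constant $C$ such that, with probability at least $1-\delta$, for all $\lambda\in[1,n]$,*

$$
|\hat\theta-\theta^\star|\le11\sup_{\lambda'\ge\lambda}|\mathrm{bias}(\sigma_{\lambda'})|+C\big(\sqrt{A\lambda^\beta\varepsilon}+R\lambda\varepsilon\big).
$$

*Proof.* We use Theorems 4 and 10 of Maurer and Pontil (2009). Take $n$ i.i.d. copies of a variable $X\in[0,1]$, with sample variance $\hat s^2$. Each one-sided deviation of the sample mean is at most $\hat s\sqrt{2\log(2/\delta')/n}+7\log(2/\delta')/(3(n-1))$ with probability at least $1-\delta'$. Also, $\hat s\le\sqrt{\operatorname{Var}X}+\sqrt{2\log(1/\delta')/(n-1)}$ with probability at least $1-\delta'$.

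Rescale, take $\delta'=\delta/(3(M+1))$, and note that $L=O(n\varepsilon)$. With probability at least $1-\delta$, for all $j$,

$$
|\hat\theta_j-\mathbb E\hat\theta_j|\le c_j\le d_j:=C'\big(\sqrt{A2^{j\beta}\varepsilon}+R2^j\varepsilon\big).
$$

Since $d_j\le d_{j+1}\le2d_j$, we get $c_j\le\bar c_j\le d_j$. By construction, $\bar c_j\le\bar c_{j+1}\le2\bar c_j$.

Let $b_j=\max_{i\ge j}|\mathrm{bias}(\sigma_{2^i})|$. Let $J$ be the least $j$ with $b_j\le\bar c_j$, or $J=M$ if there is none. In the first case $\theta^\star\in I_i$ for all $i\ge J$, so in both cases $\hat\jmath\le J$. Thus $I_{\hat\jmath}$ meets $I_J$, and

$$
|\hat\theta-\theta^\star|\le 4\bar c_J+|\hat\theta_J-\theta^\star|\le5\bar c_J+b_J .
$$

For $j\ge J$, the right side is at most $6(b_j+\bar c_j)$. For $j<J$, we have $\bar c_J\le2\bar c_{J-1}<2b_{J-1}\le2b_j$, so it is at most $11b_j$. Taking $j=\lceil\log_2\lambda\rceil$ finishes the proof. ∎

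**Proof of Theorem 1.** Fix $\tau$, and write $v=\mathrm{VAR}(\tau)$ and $w=\mathrm W(\tau)$.

*Comparing a threshold with $\tau$.* Let $\sigma=\sigma_\lambda$ and $D=Z_\tau-Z_{\tau\wedge\sigma}$. On every sample, the pair $(\tau\vee\sigma,\tau\wedge\sigma)$ is a rearrangement of $(\tau,\sigma)$. Hence $Z_\sigma=Z_{\tau\vee\sigma}-D$, and

$$
|\mathrm{bias}(\sigma)|\le\mathrm B(\tau)+|\mathbb ED| .
$$

Suppose $v<\infty$, so that $\operatorname{Var}D\le4v$, and let $q=\mathbb P(D\neq0)$. By Cauchy–Schwarz,

$$
(\mathbb ED)^2\le q\,\mathbb ED^2\le q\big(4v+(\mathbb ED)^2\big).
$$

If $q\le1/2$, this gives $|\mathbb ED|\le\sqrt{8qv}$. If $q>1/2$, then Assumption 1 directly gives $|\mathrm{bias}(\sigma)|\le A\le A\sqrt{2qv}$. Now insert the overshoot bound on $q$ and combine with $|\mathrm{bias}(\sigma)|\le A\lambda^{\beta-1}$, which also covers $v=\infty$. We obtain

$$
|\mathrm{bias}(\sigma_\lambda)|\le\mathrm B(\tau)+3A^{3/2}f(\lambda),\qquad f(\lambda):=\min\Big\{\frac{\sqrt{vw}}{\lambda},\ \sqrt v\,\lambda^{\frac\beta2-1},\ \lambda^{\beta-1}\Big\}.
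$$

*Choosing the threshold.* The three terms in $f$ are nonincreasing. They equal $\sqrt{\varepsilon\lambda^\beta}$ at the three respective values in (3), so $f(\lambda)\le\psi_\varepsilon(v,w)$ for all $\lambda\ge\lambda_\star$. Also $\lambda_\star\varepsilon\le\psi_\varepsilon(v,w)$, because $\lambda_\star^{2-\beta}\varepsilon\le1$. Apply Lemma 7 at $\lambda_\star$. Its event does not depend on $\tau$, so we may take the infimum. ∎

For the lower bound, we first show that the set $S$ can be hidden.

**Lemma 8.** *Fix $k$, $\mu$, two laws $\nu,\nu'$, and $s\in[0,1]$. Let $P_S$ be the law of the $n$ samples when $\nu_\omega=\nu'$ on $S$ and $\nu_\omega=\nu$ elsewhere. Let $\bar P$ be their law when $\nu_\omega\equiv s\nu'+(1-s)\nu$. For every event $E$, there is a set $S$ of measure exactly $s$ with $P_S(E)\le\bar P(E)+0.1$.*

*Proof.* Split $[0,1)$ into $N=10n^2$ equal cells, and draw independent uniform variables $\xi_1,\dots,\xi_N$ on $[0,1)$. Put a point $\omega$ of cell $i$ in $S$ if the fractional part of $N\omega+\xi_i$ is less than $s$. Every realization of $S$ has measure $s$.

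With probability at least $0.9$, the $n$ contexts fall in distinct cells. Given such contexts, their memberships in $S$ are independent Bernoulli$(s)$ variables. The conditional law of the data, averaged over $\xi$, is then the same as under $\bar P$. Hence $\mathbb E_\xi P_S(E)\le\bar P(E)+0.1$, and some realization satisfies the claim. ∎

We combine this with a change of measure. Let $P_0$ be the law of the data when $\nu_\omega\equiv\nu^0$, and write $\bar\nu=s\nu'+(1-s)\nu$. Under $P_0$ and $\bar P$, a sample differs only in one reward on $G_k$. So Cauchy–Schwarz gives

$$
\bar P(E)^2\le P_0(E)\big(1+p^{-k}\chi^2(\bar\nu\,\|\,\nu^0)\big)^n. \tag{4}
$$

**Proof of Theorem 2.** Put $\lambda_k=(\gamma p)^k$. The definition of $\beta$ gives

$$
\gamma^k=\lambda_k^{\beta-1},\qquad p^k=\lambda_k^{2-\beta},\qquad(\gamma^2p)^k=\lambda_k^\beta .
$$

*Part (a): parameters.* Let $\lambda$ be the value of $\lambda_\star$ in (3) with $\varepsilon_0$ in place of $\varepsilon$. Choose $k\ge1$ with $\lambda_{k-1}\le\lambda\le\lambda_k$. This $k$ is admissible, since $p^{k-1}\le\lambda^{2-\beta}\le1/\varepsilon_0\le n$. Set

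$$
\kappa=\frac1{4A\gamma p},\qquad m=\min\{1,w\lambda^{-\beta}\},\qquad s=\kappa m,\qquad\Delta=\frac{\kappa}{m}\sqrt{\varepsilon_0\lambda^{2-\beta}} .
$$

By (3) and $v\le w$,

$$
\frac{\Delta^2}{\kappa^2}=\max\Big\{\varepsilon_0\lambda^{2-\beta},\frac{\varepsilon_0\lambda^{2+\beta}}{w^2}\Big\}\le1,\qquad
\frac{s\Delta^2\lambda^\beta}{\kappa^3}=\max\Big\{\varepsilon_0\lambda^2,\frac{\varepsilon_0\lambda^{2+\beta}}{w}\Big\}\le v .
$$

In particular, $s,\Delta\le1/4$.

*Part (a): instances.* Let $\mu$ be the point mass at $0$. In the alternatives, $\nu'$ is the point mass at $\Delta$, used on a set $S$ of measure $s$, and $\nu$ is uniform on $\{\pm\frac12\}$. Since $\lambda_k^\beta\le\gamma p\lambda^\beta$, Assumption 2 provides a rule with

$$
\mathrm B(\tau)=0,\qquad\mathrm W(\tau)\le2+w/4\le w,\qquad\mathrm{VAR}(\tau)\le2+v/4\le v .
$$

The value is $\theta_0+d$, where

$$
d=\gamma^{k-1}s\Delta\ge\kappa^2\lambda^{\beta-1}\sqrt{\varepsilon_0\lambda^{2-\beta}}=\kappa^2\psi_{\varepsilon_0}(v,w).
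$$

In the null instance, $\nu^0$ puts mass $s$ on $\Delta$ and masses $\frac{1-s}2\mp s\Delta$ on $\pm\frac12$. Its mean is zero. So the value is $\theta_0$, and taking $S=\emptyset$ gives a rule with $\mathrm B=0$ and $\mathrm{VAR},\mathrm W\le2$. The two masses at $\pm\frac12$ are at least $1/4$, and therefore

$$
p^{-k}\chi^2(\bar\nu\,\|\,\nu^0)\le8p^{-k}(s\Delta)^2\le8\kappa^4\varepsilon_0\le\varepsilon_0/4 .
$$

*Part (a): testing.* Let $E=\{\tilde\theta\ge\theta_0+d/2\}$. If $P_0(E)>\delta$, the null instance proves the claim. Otherwise (4) gives $\bar P(E)\le\delta^{3/8}<0.6$. By Lemma 8, some alternative has $P_S(E)\le0.7$. On that instance the error is at least $d/2$ with probability at least $0.3>\delta$.

*Part (b): instances.* Let

$$
K=\big\{k\ge1:\ \varepsilon^{-1/(2+\beta)}\le\lambda_k\le\varepsilon^{-1/(2-\beta)}\big\}.
$$

Every $k\in K$ is admissible, since $p^k\le1/\varepsilon\le n$. As $\varepsilon\le2/\sqrt n$, the set $K$ has order $\log n$ elements for large $n$. In particular, $|K|\ge(\log n)^{1/4}$ for $n\ge n_0$.

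Let $\mu=\nu=\nu^0$ be uniform on $\{\pm\frac12\}$, so that the null law $P_0$ is the same for all $k$. At level $k$, let $\nu'$ be the point mass at $\frac12$, used on a set of measure $s_k=\frac12\sqrt{\varepsilon p^k}\le\frac12$. Then $p^{-k}\chi^2(\bar\nu\,\|\,\nu^0)=p^{-k}s_k^2=\varepsilon/4$. The value is $\theta_0+d_k$, where

$$
d_k=\frac{\gamma^{k-1}s_k}{2}=\frac{1}{4\gamma}\sqrt{\varepsilon\lambda_k^\beta}.
$$

Put $w_k=(\varepsilon\lambda_k^{2+\beta})^{1/2}\ge1$. The null instance and the level-$k$ alternatives each have a rule with $\mathrm B(\tau)=0$ and $\mathrm W(\tau)\le(2+A)w_k$. Moreover, $(w_k^\beta\varepsilon)^{1/(2+\beta)}=4\gamma d_k$. It therefore suffices to force an error of order $\min_{k\in K}d_k$ on the null instance, or of order $d_k$ on a level-$k$ alternative.

*Part (b): testing.* The $d_k$ grow geometrically with ratio $\varrho=\sqrt{\gamma^2p}>1$. With $c_1=\frac{\varrho-1}{2(\varrho+1)}$, the events

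$$
E_k=\{|\tilde\theta-\theta_0-d_k|<c_1d_k\},\qquad k\in K,
$$

are disjoint. On their union, $|\tilde\theta-\theta_0|\ge\frac12\min_{k\in K}d_k$. If the union has $P_0$-probability greater than $\delta$, the null instance proves the claim.

Otherwise some $k$ has $P_0(E_k)\le\delta/|K|$, and (4) gives

$$
\bar P(E_k)^2\le\frac{\delta}{|K|}\Big(\frac{\log n}{\delta}\Big)^{1/4}\le\delta^{3/4}.
$$

By Lemma 8, some level-$k$ alternative has error at least $c_1d_k$ with probability at least $0.3>\delta$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 3.**

*Thresholds.* The window of $Z_t$ has logging probability $1/t$. So $\mathbb EZ_\tau^2\le2+2\mathbb E\tau\le3\mathrm W(\tau)$. This gives $\mathrm{VAR}\le4\mathrm W$ and $\operatorname{Var}(Z_{\sigma_\lambda})\le6\lambda$. Clearly $|Z_{\sigma_\lambda}|\le3\lambda$. Given $(x,r)$, the mean of $Z_t$ is the average of $r$ over the window, so every bias is at most $1$ in absolute value.

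For $Z_\tau\ne Z_{\tau\wedge\sigma_\lambda}$, we need both $\tau(x)>2\lambda$ and $|a-\pi_{\mathrm T}(x)|\le1/(4\lambda)$. By Markov's inequality, this has probability at most

$$
\frac1{2\lambda}\min\Big\{\frac{\mathrm W(\tau)}{2\lambda},1\Big\}\le\frac{\min\{\mathrm W(\tau),\lambda\}}{\lambda^2}.
$$

*Probes.* Take $x=\omega$, let the design be the action, and let $G_k=\{|a-\frac12|\le2^{-k-1}\}$. Draw $y\sim\nu_\omega$ and $y'\sim\mu$. Set $r=\frac12+y$ on this window and $r=\frac12+y'$ outside it. The first two properties hold with $\theta_0=\frac12$.

For the third, take $\tau=2^k$ on $S$ and $\tau=2$ elsewhere, so $\mathrm W(\tau)\le2+s2^k$. For any $\sigma\ge\tau$ and any context, the mean reward is constant on the window of $\sigma$. Hence $\mathrm B(\tau)=0$.

In the point-mass case, consider $\sigma\le\tau$. Outside $S$ we have $\sigma=2$ and $|Z_\sigma-\frac12|\le1$. On $S$ we have $|Z_\sigma-\frac12|\le2^k|\Delta|\mathbf 1_{G_k}$. So $\operatorname{Var}(Z_\sigma)\le1+s\Delta^22^k$, as required. ∎

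### A.3 Proofs for Section 5

**Proof of Theorem 4.**

*Bias analysis.* Let $Q_h$ be the true action-value function of $\pi_{\mathrm T}$. Set $Y_H=0$, and for $\eta<H$ let

$$
Y_\eta:=\gamma^\eta(Q_{\eta+1}-\hat Q_{\eta+1})(x_{\eta+1},a_{\eta+1})=\mathbb E_{\mathrm T}\Big[\sum_{h>\eta}\gamma^{h-1}e_h\ \Big|\ \mathcal F_{\eta+1}\Big].
$$

The equality follows by telescoping, and $|Y_\eta|\le\gamma^\eta V_{\max}$. Telescoping also gives $\theta^\star=\mathbb E_{\mathrm T}[\hat V_1(x_1)+\sum_h\gamma^{h-1}e_h]$. Since $\{\tau\ge h\}\in\mathcal F_h$, we can change measure term by term in $Z_\tau$. Using $\{\tau=\eta\}\in\mathcal F_{\eta+1}$, we get

$$
\mathrm{bias}(\tau)=-\mathbb E_{\mathrm T}\sum_{h>\tau}\gamma^{h-1}e_h=-\mathbb E_{\mathrm T}Y_\tau,\qquad \mathrm W(\tau)=1+\mathbb E_{\mathrm T}\sum_{h\le\tau}\gamma^{h-1}u_h. \tag{5}
$$

*Variance analysis.* Let $N_{H+1}=0$ and

$$
N_h:=\mathbb E\Big[\sum_{h\le t\le\tau}u_te_t\ \Big|\ \mathcal F_h\Big]=\mathbf 1\{\tau\ge h\}\,\rho_h\,\mathbb E_{\mathrm T}[Y_{h-1}-Y_\tau\mid\mathcal F_h].
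$$

Then $|N_h|\le2V_{\max}u_h\mathbf 1\{\tau\ge h\}$. Put $X_h=\mathbf 1\{\tau\ge h\}u_he_h+N_{h+1}$. This variable is $\mathcal F_{h+1}$-measurable and satisfies $\mathbb E[X_h\mid\mathcal F_h]=N_h$. So

$$
Z_\tau=\hat V_1(x_1)+N_1+\sum_{h\le H}(X_h-N_h)
$$

is a martingale decomposition. Since $|e_h|\le V_{\max}$,

$$
\operatorname{Var}(Z_\tau)\le\mathbb E(\hat V_1(x_1)+N_1)^2+\sum_h\mathbb EX_h^2\le10V_{\max}^2\mathrm W(\tau). \tag{6}
$$

As $\mathrm W$ is monotone, this proves $\mathrm{VAR}\le11V_{\max}^2\mathrm W$.

*Size of the threshold rules.* We verify Assumption 1 for (a) and (b) together, with $\lesssim$ hiding the permitted constants. In case (a), put $k=0$. In case (b), let $k\ge0$ be the largest integer with $\sum_{h\le k}\gamma^{h-1}p^h\le\lambda/2$. Since $\gamma p>1$, this gives $(\gamma p)^k\le\lambda\lesssim(\gamma p)^k$, and hence $(\gamma^2p)^k\le\lambda^\beta$. In both cases,

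$$
U_{k\wedge H}\le\lambda/2,\qquad\sigma_\lambda\ge k\wedge H,\qquad\gamma^k\lesssim\lambda^{\beta-1}.
$$

The range satisfies $|Z_{\sigma_\lambda}|\le V_{\max}(1+U_{\sigma_\lambda})\le2V_{\max}\lambda$. By (5), $|\mathrm{bias}(\sigma_\lambda)|\le V_{\max}\gamma^k\lesssim\lambda^{\beta-1}$. Splitting the last sum in (5) at $k$ gives

$$
\mathrm W(\sigma_\lambda)\le1+\sum_{h\le k}\gamma^{2(h-1)}p^h+\gamma^k\lambda\lesssim\lambda^\beta, \tag{7}
$$

where the sum is empty in case (a) and is geometric with ratio $\gamma^2p>1$ in case (b). The variance bound now follows from (6).

*Overshoot.* If $Z_\tau\ne Z_{\tau\wedge\sigma_\lambda}$, then $\tau>\sigma_\lambda$, so $U_\tau>\lambda$. We bound the probability of this event in two ways. First, $\mathbb E[\sum_{t\ge h}u_t\mid\mathcal F_h]\le V_{\max}u_h$, so

$$
\mathbb EU_\tau^2\le2\,\mathbb E\sum_{h\le\tau}u_h\sum_{t\ge h}u_t\le2V_{\max}\mathrm W(\tau).
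$$

This gives $\mathbb P(U_\tau>\lambda)\le2V_{\max}\mathrm W(\tau)/\lambda^2$. Second,

$$
\mathbb P(U_\tau>\lambda)\le\mathbb P\Big(\sum_{h>k}u_h>\frac\lambda2\Big)\le\frac{2V_{\max}\gamma^k}{\lambda}\lesssim\lambda^{\beta-2}.
$$

Assumption 1 follows.

*The universal bound (2).* Let $\sigma=\sigma_\lambda$. On $\{\tau>\sigma\}$, we have $\sum_{h\le\tau}\gamma^{h-1}u_h\ge\gamma^\sigma U_{\sigma+1}>\gamma^\sigma\lambda$. By (5),

$$
|\mathrm{bias}(\sigma)-\mathrm{bias}(\sigma\vee\tau)|\le2V_{\max}\,\mathbb E_{\mathrm T}\big[\gamma^\sigma\mathbf 1\{\tau>\sigma\}\big]\le\frac{2V_{\max}\mathrm W(\tau)}{\lambda}.
$$

Also $|\mathrm{bias}(\sigma)|\le V_{\max}$. By (6) and (7) with $k=0$, we have $\operatorname{Var}(Z_\sigma)\le20V_{\max}^2\lambda$. Lemma 7 now yields, for all $\tau$ and all $\lambda\in[1,n]$,

$$
|\hat\theta-\theta^\star|\le11\,\mathrm B(\tau)+CV_{\max}\Big(\min\Big\{1,\frac{\mathrm W(\tau)}\lambda\Big\}+\sqrt{\lambda\varepsilon}+\lambda\varepsilon\Big).
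$$

Take $\lambda=(\mathrm W(\tau)^2/\varepsilon)^{1/3}$ if $\mathrm W(\tau)\varepsilon\le1$, and $\lambda=1$ otherwise.

*Probes.* There are two actions. The target always plays action $1$, and the logger plays it with probability $1/p$. The state records the initial uniform draw $\omega$, the time, and whether all previous actions were $1$. The design is the action sequence, and $G_k=\{a_1=\dots=a_k=1\}$.

Rewards are $r_h=\frac12+y_h$, where $y_k\sim\nu_\omega$ on $G_k$ and $y_h\sim\mu$ in all other cases. The model is $\hat Q_h\equiv\frac12\sum_{t=h}^H\gamma^{t-h}$, so $e_h=y_h$. The first two properties of Assumption 2 hold with $\theta_0=\hat Q_1$.

For the third, take $\tau=k\,\mathbf 1\{\omega\in S\}$. We have $\mathbb E_{\mathrm T}[e_h\mid\mathcal F_h]=0$ unless $h=k$ and $\omega\in S$. So (5) gives $\mathrm B(\tau)=0$ and

$$
\mathrm W(\tau)=1+s\sum_{h\le k}\gamma^{2(h-1)}p^h\le1+\frac{p}{\gamma^2p-1}\,s(\gamma^2p)^k .
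$$

In the point-mass case, every $\sigma\le\tau$ satisfies $|Z_\sigma-\theta_0|\le u_k|\Delta|\mathbf 1\{\omega\in S\}$. Hence $\operatorname{Var}(Z_\sigma)\le s\Delta^2\gamma^{2(k-1)}p^k$, which proves (c). ∎

**Proof of Corollary 5.** Given a trace $m$, define a rule by $\{\tau\ge h\}=\{m_h>\frac12\}$. Then $\mathrm W(\tau)\le4\mathrm W(m)$. For any rule $\sigma\ge\tau$, the trace $m'_h=\frac12(1+\mathbf 1\{h\le\sigma\})$ dominates $m$, and $Z_{m'}=\frac12(Z_H+Z_\sigma)$. Since $Z_H$ is unbiased, $|\mathrm{bias}(\sigma)|\le2\mathrm B(m)$. Thus $\mathrm B(\tau)\le2\mathrm B(m)$, and we apply (2) to $\tau$. ∎

**Proof of Proposition 6.** Let $k=\lceil\log_pn\rceil$ and $g=\gamma^{k-1}\ge n^{-\alpha}$. Use the target policy, transitions, and model from the probe construction. If $\omega\ge\frac12$, the logger agrees with the target. If $\omega<\frac12$, it plays action $1$ with probability $n^{-1/k}\ge1/p$ in each of the first $k$ steps, and agrees with the target afterwards. The event $G=\{\omega<\frac12\}\cap G_k$ has probability $1/(2n)$, and $\rho_k=n$ on $G$.

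All rewards equal $\frac12$, with two exceptions at step $k$. If $\omega\ge\frac12$, then $r_k=1$. On $G$, the reward $r_k$ is Bernoulli$(\frac12)$ in the first instance and is $0$ in the second. The two values are $\theta_0+g/4$ and $\theta_0$.

*First instance.* The rule $\tau=H\,\mathbf 1\{\omega\ge\frac12\}$ has $\mathrm B(\tau)=0$ and $\mathrm W(\tau)\le2V_{\max}$. For $\lambda\ge V_{\max}$ we have $\sigma_\lambda\ge\tau$, so $\sigma_\lambda$ is unbiased. Lemma 7 at $\lambda=V_{\max}$ gives error $O_\gamma(\sqrt\varepsilon)$.

A fixed horizon $\eta<k$ returns $\theta_0$, and a fixed horizon $\eta\ge k$ returns

$$
\theta_0+\frac gn\sum_{i=1}^n\rho_{i,k}\big(r_{i,k}-\tfrac12\big).
$$

Self-normalization only replaces $1/n$ by another positive factor. With probability $\frac14(1-\frac1{2n})^{n-1}\ge\frac18$, exactly one trajectory lies in $G$ and its reward is $0$. The sum is then at most $\frac{n-1}2-\frac n2<0$. So all fixed-horizon estimates, and all their convex combinations, are at most $\theta_0=\theta^\star-g/4$.

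*Second instance.* Here $\mathbb E[\rho_k(r_k-\frac12)]=\frac14-\frac14=0$, so every $Z_\eta$ is unbiased.

*Indistinguishability.* With probability $(1-\frac1{2n})^n\ge\frac12$, no trajectory lies in $G$. Conditionally on this event, the data have the same law in both instances. The values differ by $g/4$, so on one of the instances the error is at least $g/8$ with probability at least $1/4$. ∎
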